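# How Many Options Can Conditional Inference on Winners Handle? A Sharp Threshold for Bounded Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Andrews, Kitagawa, and McCloskey (2024) prove that their plug-in conditional inference on a winner is asymptotically valid when the number of options $K$ is fixed. We determine how fast $K$ may grow with the sample size $n$. We assume bounded i.i.d. observations, with the variances of outcomes and of pairwise score differences bounded below, and allow any other dependence across options. Let $\eta$ bound from below the absolute covariances between each option's outcome and its margins over its rivals. Weighting conditional errors by selection probabilities, the procedure is uniformly valid if and only if $\log K=o(\max\{\sqrt n,\,n\eta^2\})$. The threshold is thus $\sqrt n$ in general. Validity extends to $\log K=o(n)$ when scores equal outcomes and options are uncorrelated or have equal variances. By contrast, projection and hybrid coverage can tend to zero once $\log K/n^{1/3}\to\infty$.

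This paper asks how far the uniform asymptotic results in Appendix F of Andrews, Kitagawa, and McCloskey (2024), henceforth AKM, can be extended. AKM hold the set of options fixed and leave growing sets open. Their method is derived from joint normality, and normal approximations to a maximum can fail once $\log K$ is of order $n^{1/3}$. We show that for bounded, nondegenerate data the conditional method survives well past this point, and we construct examples that locate where it breaks down.

Section A describes the setting and the procedure. Section B gives a finite-sample error bound, shows that the resulting growth condition cannot be weakened, and treats the projection and hybrid methods. Section C contains the proofs.

## A Setting and Assumptions

Let $\Theta$ be a set of $K\ge2$ options. We observe $n\ge2$ i.i.d. pairs $(x_i,y_i)\in\mathbb R^\Theta\times\mathbb R^\Theta$, where the scores $x_i$ determine selection and the outcomes $y_i$ define the target. For $S=\sum_i x_i$, the winner is $\hat\theta=\arg\max_\theta S(\theta)$, with ties broken in a fixed order. The target is $\mu_Y(\hat\theta)$, where $\mu_Y=E[y_i]$.

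**Assumption 1**
*For a constant $M\ge1$, $|x_i(\theta)|\le M$ and $|y_i(\theta)|\le M$ for all $\theta$.*

**Assumption 2**
*For a constant $\lambda>0$, $\sigma^2(\theta)=Var(y_i(\theta))\ge\lambda$ and $Var(x_i(\theta)-x_i(k))\ge\lambda$ for all $\theta\ne k$.*

Assumption 2 is implied by Assumption 8 of AKM. It allows singular covariance matrices but excludes nearly identical options. Throughout, $c$ and $C$ denote positive constants that depend only on $(M,\lambda)$.

**The Conditional Procedure** For a given option $\theta$, which we suppress in the notation, and each $k\ne\theta$, let

$$D_k=S(\theta)-S(k),\qquad G=\min_{k\neq\theta}D_k,\qquad c_k=\frac{Cov(x_i(\theta)-x_i(k),\,y_i(\theta))}{\sigma(\theta)}.$$

Let $u_i=(y_i(\theta)-\mu_Y(\theta))/\sigma(\theta)$ and $T=n^{-1/2}\sum_iu_i$. Write $\hat\sigma$ and $\hat c_k$ for the sample versions of $\sigma$ and $c_k$, and let $\hat T=T\sigma/\hat\sigma$. The distances from the estimate to the truncation points of Lee et al. (2016), in standard errors, are

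$$\hat a=\min_{k:\hat c_k>0}\frac{D_k}{\sqrt n\,\hat c_k},\qquad \hat b=\min_{k:\hat c_k<0}\frac{D_k}{\sqrt n\,|\hat c_k|},$$

where an empty minimum is $+\infty$. For $\Phi$ the standard normal distribution function, define

$$F(T,a,b)=\frac{\Phi(T)-\Phi(T-a)}{\Phi(T+b)-\Phi(T-a)},$$

and let $\hat F=F(\hat T,\hat a,\hat b)$, evaluated at $\theta=\hat\theta$.

AKM's estimator $\hat\mu_\alpha$ is the hypothesized value of $\mu_Y(\hat\theta)$ at which $\hat F=1-\alpha$. Since $\hat F$ decreases in that value,

$$\hat\mu_\alpha\ge\mu_Y(\hat\theta)\iff \hat F\ge1-\alpha. \tag{1}$$

If the winner is tied or has $\hat\sigma=0$, define $\hat\mu_\alpha$ and $\hat F\in[0,1]$ arbitrarily. We measure error by

$$\mathcal E(\theta)=\sup_{\alpha\in(0,1)}\left|Pr\{\hat\mu_\alpha\ge\mu_Y(\theta)\mid\hat\theta=\theta\}-\alpha\right|\,Pr\{\hat\theta=\theta\}.$$

This is the criterion in AKM's Proposition 10, made uniform in $\alpha$. With many options each term can be trivially small, so we bound the sum. If $\sum_\theta\mathcal E(\theta)\to0$, then $[\hat\mu_{\alpha/2},\hat\mu_{1-\alpha/2}]$ has limiting coverage $1-\alpha$. This holds unconditionally, and also conditional on any set of winners whose probability stays away from zero.

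## B Validity with Many Options

Tibshirani et al. (2018) prove uniform validity of truncated-normal pivots in fixed dimension, and give a many-means example where they fail in very high dimension. Tian and Taylor (2017) allow growing dimension by comparison with Gaussian data, under conditions that involve the inverses of slopes like $c_k$. Normal approximation over rectangles requires $\log K=o(n^{1/3})$ in general (Fang and Koike, 2021), so it cannot deliver the ranges below. Recent work on winners studies the width of conditional intervals (Hoff and Tokdar, 2025), unconditional alternatives (Zrnic and Fithian, 2024; Shi and Barber, 2026), and randomized selection (Bakshi et al., 2026).

Our proof does not approximate the law of $S$. It applies the leave-one-out form of Stein's method (see Chen, Goldstein, and Shao, 2011) to the winner's outcome, and controls all rivals at once by convexity. Our bound on near-ties is related to results for perturbed leaders (Devroye, Lugosi, and Neu, 2013) and for polytopes on the hypercube (Kane, 2014; O'Donnell, Servedio, and Tan, 2022).

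### B.1 A Finite-Sample Bound

For $\eta\in[0,1]$, let

$$\Theta_\eta=\left\{\theta:\ |Cov(x_i(\theta)-x_i(k),\,y_i(\theta))|\ge\eta\ \text{ for all }k\ne\theta\right\}.$$

Note that $\Theta_0=\Theta$.

**Proposition 1**
*Under Assumptions 1 and 2, for every $\eta\in[0,1]$,*

$$\sum_{\theta\in\Theta_\eta}\mathcal E(\theta)\le C\left(\frac{\log K}{\max\{\sqrt n,\ n\eta^2\}}\right)^{1/8}.$$

Taking $\eta=0$ gives validity whenever $\log K=o(\sqrt n)$. Suppose next that $x_i=y_i$ and that the options are either uncorrelated or have equal variances. The covariances defining $\Theta_\eta$ are then at least $\lambda/2$, so $\log K=o(n)$ suffices. We do not claim that the exponent $1/8$ is optimal.

### B.2 Sharpness

The next result shows that the growth condition in Proposition 1 is necessary, even when scores and outcomes coincide.

**Proposition 2**
*Let $\eta_n\in[0,1/2]$, and suppose that $\log K_n/\max\{\sqrt n,n\eta_n^2\}$ does not tend to zero. Along a subsequence there exist distributions with $K_n$ options, $x_i=y_i$, and $\Theta_{\eta_n}=\Theta$, which satisfy Assumptions 1 and 2 with $(M,\lambda)=(5,1/2)$ and have an option $0$ such that, for every $\alpha\in(0,1)$,*

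$$\liminf_n\left(Pr\{\hat\mu_\alpha\ge\mu_Y(0)\mid\hat\theta=0\}-\alpha\right)Pr\{\hat\theta=0\}>0.$$

*If $\log K_n=o(n)$, then also $\liminf_n Pr\{\hat\mu_\alpha\ge\mu_Y(\hat\theta)\}>\alpha$.*

Combining the two propositions gives the threshold.

**Corollary 1**
*Fix $M\ge5$ and $\lambda\le1/2$, and let $\eta_n\in[0,1/2]$. Let $\mathcal P_n$ collect the distributions with $K_n$ options that satisfy Assumptions 1 and 2 and have $\Theta_{\eta_n}=\Theta$. Then*

$$\sup_{P\in\mathcal P_n}\sum_{\theta}\mathcal E(\theta)\to0\quad\iff\quad\log K_n=o\left(\max\{\sqrt n,\ n\eta_n^2\}\right).$$

In the examples, a high outcome for option $0$ makes its rivals noisier, which raises the best rival's score. When $\eta_n=0$ the population covariances miss this effect. The best rival's sample covariance detects it, but asymptotically overstates it by a factor of two. Corollary 1 concerns AKM's procedure and does not rule out other procedures beyond the threshold.

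### B.3 Projection and Hybrid Methods

AKM's projection interval uses the $1-\beta$ quantile of the largest absolute studentized coordinate of a normal vector with the estimated covariance. Their hybrid method further truncates the conditional distribution at this critical value, and the hybrid interval lies inside the level $1-\beta$ projection interval.

**Proposition 3**
*(i) Let $x_i=y_i$ have independent Bernoulli$(3/4)$ coordinates. If $\log K_n/n^{1/3}\to\infty$ and $\log K_n=o(n)$, then at any fixed levels the coverage of the projection and hybrid intervals tends to zero.*

*(ii) Suppose that $K_n\to\infty$ and that the growth condition in Corollary 1 holds. Replace the hybrid critical value by $(1+\kappa)\sqrt{2\log K_n}$ for a fixed $\kappa>0$. The resulting hybrid quantile estimators satisfy $\sup_{P\in\mathcal P_n}\sum_\theta\mathcal E(\theta)\to0$.*

Part (i) reflects the known limit on normal calibration of many $t$-statistics (Fan, Hall, and Yao, 2007). By Proposition 1, conditional inference is valid in the same example. It relies on the local shape of a tail, whereas projection relies on the tail's total mass.

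## C Proofs

### C.1 Auxiliary Lemmas

Let $\varepsilon=\sqrt{\log K/n}$ and $\xi_i=x_i-E[x_i]$. Primes denote quantities computed after replacing the last observation by its mean. Thus $S'=S-\xi_n$, $T'=T-u_n/\sqrt n$, and $\theta'$ is the winner under $S'$. Primed quantities are independent of the last observation.

The first lemma says that near-ties are rare, and that a concave function attached to the winner is nearly linear in each observation.

**Lemma 1**
*Let Assumptions 1 and 2 hold.*

*(a) For $g\ge1$, the winning margins $G$ at $\hat\theta$ and $G'$ at $\theta'$ satisfy $Pr\{G\le g\}+Pr\{G'\le g\}\le C\varepsilon g$.*

*(b) For each $\theta$, let $\Psi_\theta(s)=\min_{v\in\mathcal V_\theta}\langle v,s\rangle$, where $\mathcal V_\theta$ is a nonempty finite subset of the $\ell^1$ unit ball. Let $v_\theta(s)$ be the first minimizer in a fixed order. Then*

$$\Psi_{\theta'}(S)-\Psi_{\theta'}(S')=\langle v_{\theta'}(S'),\xi_n\rangle-R,\qquad R\ge0,\quad E[R]\le C\varepsilon.$$

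The second lemma gives bounds for the truncated normal that hold arbitrarily far into the tails. If $a$ or $b$ is infinite, it is held fixed and derivatives with respect to it are omitted.

**Lemma 2**
*The following hold for $T\in\mathbb R$ and $a,b\in(0,\infty]$.*

*(a) $(1+|T|)|\partial_TF|+a(1+a)|\partial_aF|+b(1+b)|\partial_bF|\le C$.*

*(b) Let $h\in C^1[0,1]$ be $1$-Lipschitz with $\int_0^1h=0$. There is a function $f(T,a,b)$ with*

$$f_T+f_a-f_b-Tf=h(F),\qquad |f|\le C\min\{1,a,b\},$$

*whose partial derivatives $f_T,f_a,f_b$ are bounded by $C$ and are $C$-Lipschitz in $(T,\log a,\log b)$.*

### C.2 Proofs for Auxiliary Lemmas

**Proof of Lemma 1** Extend the sample to an infinite i.i.d. sequence. If $v$ is a symmetric function of $\xi_1,\dots,\xi_m$ with $\|v\|_1\le1$, exchangeability and Hoeffding's maximal inequality give

$$E\langle v,\xi_j\rangle=\frac1mE\Big\langle v,\sum_{i\le m}\xi_i\Big\rangle\le C\sqrt{\frac{\log K}{m}},\qquad j\le m. \tag{2}$$

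For (a), let $S_m=nE[x_i]+\sum_{i\le m}\xi_i$, with winner $\theta_m$ and winning margin $G_m$. Then $S_n=S$ and $S_{n-1}=S'$. For $m\in\{n-1,n\}$ and any integer $r\ge1$, (2) implies

$$E[\max S_{m+r}-\max S_m]\le E\sum_{j=m+1}^{m+r}\xi_j(\theta_{m+r})\le Cr\varepsilon.$$

Now condition on $S_m$. Let $k$ be its runner-up and let $V=\sum_{j=m+1}^{m+r}(\xi_j(k)-\xi_j(\theta_m))$. Then

$$\max S_{m+r}\ge S_{m+r}(\theta_m)+(V-G_m)_+,$$

and the first term on the right has conditional mean $\max S_m$. Conditionally, $V$ has mean zero, $E[V^2]\ge\lambda r$, and $E[V^4]\le Cr^2$. Hölder's inequality therefore gives $E[V_+]\ge2c\sqrt r$. Hence

$$c\sqrt r\,Pr\{G_m\le c\sqrt r\}\le Cr\varepsilon.$$

Taking $r=\lceil g^2/c^2\rceil$ proves (a).

For (b), we have $R=\langle v_{\theta'}(S')-v_{\theta'}(S),S\rangle\ge0$. The same inner product with $S'$ in place of $S$ is nonpositive, so

$$R\le\langle v_{\theta'}(S'),\xi_n\rangle-\langle v_{\hat\theta}(S),\xi_n\rangle+4M\cdot1\{\hat\theta\ne\theta'\}.$$

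The first term has mean zero. The second has mean at most $C\varepsilon$ by (2). The winner can change only if $G'\le4M$, so (a) bounds the mean of the third. □

**Proof of Lemma 2** Let $e_-(s)=e^{Ts-s^2/2}$ and $e_+(s)=e^{-Ts-s^2/2}$. Put $A_-=\int_0^ae_-$ and $A_+=\int_0^be_+$, so that $F=A_-/(A_-+A_+)$. The reflection $(T,a,b)\mapsto(-T,b,a)$ exchanges $A_-$ and $A_+$, so it suffices to establish the bounds for $T\ge0$.

Let $s_*=\min\{a,T\}$ and $m=\log e_-(s_*)$. Then $s_*^2\le s_*T\le2m$, and

$$e_-(s)\le e^{m}e^{-(s-s_*)_+^2/2},\qquad 0\le s\le a. \tag{3}$$

If $m>1$, then $s_*>1/T$, and integrating over $[s_*-1/T,s_*]$ gives $A_-\ge e^{m-1}/T$. Since $A_+\le1/T$, it follows that

$$1-F\le e^{1-m}. \tag{4}$$

This bound is trivial for $m\le1$.

For (a), we bound the logarithmic derivatives of $A_\pm$.

- The derivatives in $T$ are truncated means. They satisfy $0\le\partial_T\log A_-\le\min\{a,T+1\}$ and $|\partial_T\log A_+|\le\min\{1,1/T\}$.
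- Let $z=\log e_-(a)\le m$. Concavity of $\log e_-$ gives $A_-\ge a(e^z-1)/z$, so $a\,\partial_a\log A_-\le1+m$.
- If $a\le T+1$, then $a\le1+\sqrt{2m}$. If $a>T+1$, then $A_-\ge e^{m-1/2}$ and (3) gives $a^2e_-(a)\le C(1+m)e^m$. In both cases $a^2\partial_a\log A_-\le C(1+m)^2$.
- Since $e_+$ decreases, $b\,\partial_b\log A_+\le1$. For $b\ge1$ we also have $\partial_b\log A_+\le Ce^{-b^2/2}$.

Thus, for $\partial$ equal to $(1+T)\partial_T$, $a(1+a)\partial_a$, or $b(1+b)\partial_b$,

$$|\partial F|=F(1-F)\,|\partial\log A_--\partial\log A_+|\le C(1+m)^2(1-F). \tag{5}$$

Together with (4), this proves (a).

For (b), let $H(z)=\int_0^zh$ and $f=(A_-+A_+)H(F)$. The derivatives of $f$ with respect to $A_-$ and $A_+$ are

$$J_-(F)=H(F)+(1-F)h(F),\qquad J_+(F)=H(F)-Fh(F).$$

The operator $\partial_T+\partial_a-\partial_b$ maps $A_-$ to $TA_-+1$ and $A_+$ to $TA_+-1$. It therefore maps $f$ to $Tf+h(F)$, as required.

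Because $H(0)=H(1)=0$ and $h$ is $1$-Lipschitz,

$$|J_-|\le(1-F)^2,\qquad |dJ_-/dF|\le1-F,\qquad |J_+|\le1,\qquad |dJ_+/dF|\le1.$$

The partial derivatives of $f$ are

$$f_a=J_-e_-(a),\qquad f_b=J_+e_+(b),\qquad f_T=J_-\int_0^ase_-(s)\,ds-J_+\int_0^bse_+(s)\,ds.$$

By (3), the two factors multiplying $J_-$, and their images under $\partial_T$ and $a\partial_a$, are at most $C(1+m)^2e^m$ in absolute value. The two factors multiplying $J_+$, and their images under $\partial_T$ and $b\partial_b$, are bounded by $C$. By (4) and (5), each of $f_T,f_a,f_b$, and each of its derivatives in $(T,\log a,\log b)$, is then bounded by $C+C(1+m)^4e^{-m}$, and hence by a constant.

Finally, $|H(F)|\le F(1-F)$ gives $|f|\le\min\{A_-,A_+\}\le C$. In particular $f$ vanishes as $a$ or $b$ tends to zero, so the bounds on $f_a$ and $f_b$ give $|f|\le C\min\{a,b\}$. □

### C.3 Proofs for Results in Section B

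**Proof of Proposition 1** Set

$$\delta=\left(\frac{\log K}{\max\{\sqrt n,n\eta^2\}}\right)^{1/4},\qquad g=\frac\delta\varepsilon,\qquad\zeta=\frac{\varepsilon}{M\delta^2}.$$

We may assume that $\delta\le1/(16M)$. Since $\varepsilon\le\delta^2$,

$$g\ge1/\delta\ge16M,\qquad\zeta\le1,\qquad\varepsilon g=\delta,\qquad 1/(g\zeta)=M\delta. \tag{6}$$

There are two cases.

- In **Case I**, $n\eta^2\ge\sqrt n$. Then $\zeta=\eta/M$, so $|c_k|\ge\zeta$ for all $\theta\in\Theta_\eta$ and all $k$.
- In **Case II**, $n\eta^2<\sqrt n$. Then $\sqrt n\,\varepsilon^2=\delta^4$ and $\sqrt n\,\zeta\le\delta g$.

For each $\theta$, define distances that use the population slopes and discard the small ones:

$$a=\min_{k:c_k\ge\zeta}\frac{D_k}{\sqrt n\,c_k},\qquad b=\min_{k:c_k\le-\zeta}\frac{D_k}{\sqrt n\,|c_k|}.$$

Let $F^*=F(T,a,b)$, evaluated at the winner.

**Step 1: Removing the estimated covariances.** Let $\Delta$ be the maximum of $|\hat\sigma/\sigma-1|+|\hat c_k-c_k|$ over $(\theta,k)$, with $\Delta=\infty$ if some $\hat\sigma=0$. These estimates are functions of $O(K^2)$ bounded sample means, and by Assumption 2 they are Lipschitz near the population values. Hoeffding's maximal inequality gives $E[\Delta\wedge1]\le C\varepsilon$.

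Consider the event $\mathcal A=\{\hat\theta\in\Theta_\eta,\ G\ge g\}$. By Lemma 2(a), $F$ is Lipschitz in $\log|T|$. It is also Lipschitz in $(\log a,\log b)$ and in $(1/a,1/b)$.

In Case I, $\Delta\le\zeta/2$ implies that every $\hat c_k$ has the sign of $c_k$, with relative error at most $\Delta/\zeta$. Hence $|\hat F-F^*|\le C(\Delta\wedge1)/\zeta$ on $\mathcal A$.

In Case II, $|1/\hat a-1/a|\le\sqrt n(\zeta+\Delta)/g$ on $\mathcal A$, and likewise for $b$. Hence

$$|\hat F-F^*|\le C\delta+C(1+\sqrt n/g)(\Delta\wedge1).$$

Taking expectations, in both cases

$$E\left[|\hat F-F^*|\,1_{\mathcal A}\right]\le C\delta. \tag{7}$$

**Step 2: Expanding in one observation.** For each $\theta\in\Theta_\eta$, take any $h_\theta$ as in Lemma 2(b), with associated function $f_\theta$. Set $h_\theta=f_\theta=0$ for the other options. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals zero on $(-\infty,1]$ and one on $[2,\infty)$, and denote its derivative by $\dot\chi$. Let

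$$\psi_\theta=f_\theta(T,a,b)\,\chi(G/g),$$

interpreted as zero when $G\le g$. Exchangeability and the independence of $u_n$ from $\psi_\theta'$ give

$$\sum_\theta E[T\psi_\theta]=\sqrt n\sum_\theta E[u_n(\psi_\theta-\psi'_\theta)]. \tag{8}$$

Write $d_k=\xi_n(\theta)-\xi_n(k)$, so that $D_k=D_k'+d_k$ and $|d_k|\le4M$. The difference $\psi_\theta-\psi'_\theta$ vanishes unless $\theta=\theta'$ and $G'\ge g/2$. We work on this event, which does not depend on the last observation, and drop the subscript on $f$.

Let $k_a,k_b,k_G$ attain the minima that define $a',b',G'$. Lemma 1(b), after rescaling, yields

$$a-a'=\frac{d_{k_a}}{\sqrt n\,c_{k_a}}-R_a,\qquad b-b'=\frac{d_{k_b}}{\sqrt n\,|c_{k_b}|}-R_b,\qquad G-G'=d_{k_G}-R_G.$$

The remainders are nonnegative, with $E[R_a+R_b]\le C\varepsilon/(\sqrt n\zeta)$ and $E[R_G]\le C\varepsilon$. Terms involving an infinite $a$ or $b$ are omitted. We also have

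$$|T-T'|\le \frac C{\sqrt n},\qquad |G-G'|\le4M,\qquad |a-a'|\le\frac{4M}{\sqrt n\,\zeta},\qquad\frac{|a-a'|}{a'}\le\frac{8M}g\le\frac12,$$

and the same bounds for $b$.

Expand $\psi_\theta$ along the segment from $(T',a',b',G')$ to $(T,a,b,G)$. Wherever a derivative of $\chi$ is nonzero on this segment, we have $G'\le3g$ and

$$|f|\le Cg/(\sqrt n\,\zeta). \tag{9}$$

In Case I this follows from $\min\{a',b'\}\le G'/(\sqrt n\zeta)$. In Case II it follows from $|f|\le C$.

By Lemma 2(b) and (9), the second-order remainder in the expansion is at most $C(n^{-1/2}+g^{-1})/(\sqrt n\zeta)$. The coefficients on $R_a$ and $R_b$ are bounded by $C$, and the coefficient on $R_G$ by $C/(\sqrt n\zeta)$. Since $u_n$ is bounded and $n^{-1/2}\le C\varepsilon$, all remainders together contribute at most $C(\varepsilon+g^{-1})/\zeta$ to (8). By (6), this is at most $C\delta$.

For the linear terms, condition on the first $n-1$ observations and use $E[u_n^2]=1$ and $E[u_nd_k]=c_k$. This gives

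$$\sum_\theta E[T\psi_\theta]=E\left[(f_T+f_a-f_b)\chi+\frac{\sqrt n\,c_{k_G}}{g}\,f\dot\chi\right]+O(\delta), \tag{10}$$

where the integrand is evaluated at $\theta'$ and the primed arguments.

The second term in the integrand vanishes unless $G'\le2g$, and on that event it is bounded by $C$. Indeed, if $|c_{k_G}|\ge\zeta$, then

$$|f|\le C\min\{a',b'\}\le CG'/(\sqrt n|c_{k_G}|).$$

Otherwise either $f=0$ or we are in Case II, where $\sqrt n|c_{k_G}|/g\le\delta$. By Lemma 1(a), this term therefore has mean $O(\delta)$.

In the first term, replacing primed by unprimed arguments costs at most $C(n^{-1/2}+g^{-1})\le C\delta$. Combining (10) with the equation in Lemma 2(b), we obtain

$$\left|E\left[h_{\hat\theta}(F^*)\chi(G/g)\right]\right|\le C\delta. \tag{11}$$

**Step 3: Conclusion.** Equations (7) and (11), together with Lemma 1(a), give $|E[h_{\hat\theta}(\hat F)]|\le C\delta$. Let $W_\theta$ be the Wasserstein-1 distance between the law of $\hat F$ given $\hat\theta=\theta$ and the uniform law on $[0,1]$. Since $h_\theta$ can be chosen separately for each option,

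$$\sum_{\theta\in\Theta_\eta}W_\theta\,Pr\{\hat\theta=\theta\}\le C\delta.$$

The corresponding Kolmogorov distance is at most $\sqrt{2W_\theta}$. The equivalence (1) holds outside an event of probability at most $C\varepsilon$. Jensen's inequality now gives $\sum_{\theta\in\Theta_\eta}\mathcal E(\theta)\le C\sqrt\delta$. □

**Proof of Proposition 2** Pass to a subsequence on which $\log K_n/\max\{\sqrt n,n\eta_n^2\}$ is bounded away from zero. We drop the subscript $n$ where possible. Let

$$I(z)=\tfrac12\{(1+z)\log(1+z)+(1-z)\log(1-z)\},$$

with derivative $\dot I$. For a constant $t\in(0,1/4]$, set

$$\ell=t\max\{n^{-1/4},\eta\},\qquad J=\left\lceil\ell\sqrt n\,e^{nI(\ell)/2}\right\rceil.$$

Since $I(\ell)\le\ell^2$, taking $t$ small ensures that $J<K$ for large $n$.

**Construction.** Let $w_i$ and $e_{ik}$ be independent fair signs. Define

$$x_i(0)=w_i,\qquad x_i(k)=(1+\eta)w_i+e_{ik}1\{w_i=1\}-p_k,\quad 1\le k<K,$$

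where $p_k=\ell/2$ for $k\le J$ and $p_k=2$ otherwise. Let $y_i=x_i$.

The variables $e_{ik}1\{w_i=1\}$ have variance $1/2$ and are uncorrelated with each other and with $w_i$. Assumptions 1 and 2 thus hold with the stated constants. For option $0$, the covariances defining $\Theta_\eta$ equal $-\eta$. For every other option they are at least $1/2$.

**The truncation interval.** Let $\bar w$ be the sample mean of $w_i$, so that $T=\sqrt n\,\bar w$ for option $0$. Let $\bar e_k$ be the mean of $e_{ik}$ over the $N=n(1+\bar w)/2$ observations with $w_i=1$, and let $Q=\max_{k\le J}\bar e_k$.

When the procedure moves $\bar w$ to a value $v$, it moves each other sample mean along its least-squares line on $w_i$. Because $w_i$ is binary, this line passes through the two group means. Option $0$ therefore weakly beats option $k$ at $v$ exactly when

$$\eta v+\bar e_k(1+v)/2\le p_k.$$

All these constraints hold at $v=-1$, and those with $k>J$ hold throughout $[-1,1]$. Define

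$$U=\frac{\ell-Q}{2\eta+Q}.$$

Whenever $Q>0$ and $U<1$, the truncation interval has lower endpoint at most $-1$ and upper endpoint $U$. The limit below shows that these two conditions hold with probability tending to one.

**The limit.** Stirling's formula gives, for the mean $\bar e$ of $N$ fair signs,

$$Pr\{\bar e\ge z\}=\frac{\nu(N,z)}{z\sqrt N}\,e^{-NI(z)}.$$

For large $N$, the factor $\nu$ is bounded away from zero and infinity on $N^{-1/2}\le z\le1/2$. It tends to $(2\pi)^{-1/2}$ when $z\to0$ and $z\sqrt N\to\infty$ (see also Petrov, 1975, Chapter VIII).

Let $\tau_n=\sqrt n\,\ell\dot I(\ell)/2\ge t^2/2$ and $\gamma_n=I(\ell)/(\ell\dot I(\ell))\in[1/3,1/2]$. For $z=\ell(1+s/\sqrt n)$, uniformly over bounded $(s,T)$,

$$NI(z)=nI(\ell)/2+\tau_n(s+\gamma_nT)+O(\ell^2).$$

Pass to a further subsequence on which $\tau_n\to\tau\in(0,\infty]$, $\gamma_n\to\gamma$, and $\ell/(2\eta+\ell)\to\omega\in(0,1]$.

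Given $w=(w_1,\dots,w_n)$, the $\bar e_k$ are independent. If $\tau<\infty$, then $\ell\to0$ and

$$Pr\{Q<z\mid w\}=\exp\left(-\pi^{-1/2}e^{-\tau(s+\gamma T)}\right)+o(1).$$

If $\tau=\infty$, this probability approaches $1\{s+\gamma T>0\}$ away from the boundary. In either case,

$$\left(T,\ \sqrt n\,(Q/\ell-1)\right)\to_d\left(Z,\ \Gamma-\gamma Z\right),$$

where $Z$ is standard normal and $\Gamma$ is an independent Gumbel variable or zero. With $\rho=\omega\gamma\in(0,1/2]$ and $V=-\omega\Gamma/(1-\rho)$, it follows that

$$(T,\ \sqrt n\,U)\to_d\left(Z,\ \rho Z+(1-\rho)V\right).$$

Up to ties, which have vanishing probability, option $0$ wins when $T<\sqrt n\,U$. In the limit this is the event $\{Z<V\}$, which has positive probability. Since $\hat\sigma(0)\to_p1$, the conditional limit of $\hat F$ is

$$\frac{\Phi(Z)}{\Phi(\rho Z+(1-\rho)V)}>\frac{\Phi(Z)}{\Phi(V)}.$$

Given $V$ and $Z<V$, the right side is uniform on $[0,1]$. Both sides are continuous in $Z$ and the inequality is strict, so the left side exceeds $1-\alpha$ with conditional probability strictly above $\alpha$. The first claim follows from (1) and the portmanteau theorem.

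Every other option belongs to $\Theta_{1/2}$. If $\log K=o(n)$, Proposition 1 shows that these options contribute a vanishing total error, which proves the second claim. □

**Proof of Proposition 3** For (i), the projection critical value is at most $z=\Phi^{-1}(1-\beta/(2K))$, whatever the estimated covariance. Let $p=3/4$ and $\sigma^2=p(1-p)$. An option's $t$-statistic exceeds $z$ when its sample mean exceeds $p+d$, where $d>0$ solves

$$nd^2=z^2(p+d)(1-p-d).$$

Here $d$ is of order $\sqrt{\log K/n}$, so $d\to0$ and $nd^3\to\infty$.

Let $I_p$ be the Bernoulli rate function. Taylor expansion gives

$$\frac{z^2}2-nI_p(p+d)=nd^3\left(\frac{2p-1}{3\sigma^4}+O(d)\right)\to\infty.$$

By Stirling's formula, a given sample mean exceeds $p+d$ with probability at least a constant times $e^{-nI_p(p+d)}/z$. Since $e^{-z^2/2}/z\ge\beta/K$, the expected number of such options diverges. By independence, with probability tending to one there is at least one such option, and the winner is then among them. The projection interval misses the target on this event, and so does the hybrid interval that it contains.

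For (ii), write $z=(1+\kappa)\sqrt{2\log K}$. The growth condition implies $\log K=o(n)$. Bernstein's inequality and $E[\Delta\wedge1]\le C\varepsilon$ then give

$$\max_\theta|\hat T|\le(1+\kappa/2)\sqrt{2\log K}$$

with probability tending to one, uniformly over $\mathcal P_n$. On this event the hybrid pivot is

$$F\left(\hat T,\ \min\{\hat a,z+\hat T\},\ \min\{\hat b,z-\hat T\}\right).$$

Because $F$ is Lipschitz in $(1/a,1/b)$, this differs from $\hat F$ by at most $C/(\kappa\sqrt{\log K})$, which tends to zero. The hybrid pivot decreases in the hypothesized mean (AKM, proof of Proposition 5), so the analogue of (1) holds. Step 3 of the proof of Proposition 1 now gives the result. □
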